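# NEARLY MINIMAX ROBUST ESTIMATION OF THE CONDITIONAL PICKANDS DEPENDENCE FUNCTION WITH ROUGH MARGINS

Claude

*Autonomous unpublished manuscript*

We study a bivariate extreme value copula with unknown margins and a covariate in $\mathbb R^p$ whose density is bounded below near the point of interest. As functions of the covariate, the Pickands dependence function is $\beta$-Hölder, $\beta>0$, and the margins are $\eta$-Hölder, $0<\eta\le1$. Each response is contaminated with probability $\varepsilon$. We construct an estimator whose uniform error is of order $\varepsilon+n^{-\beta/(2\beta+p)}+(\log^2n/n)^{\eta/(\eta+p)}$, without assuming that the copula is differentiable. This order is minimax, apart from a logarithmic factor in the last term. If the covariate density is also continuous, the estimator can be tuned to converge weakly to a Gaussian process at any slower polynomial rate.

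*Key words and phrases.* Conditional Pickands dependence function, contamination, minimax rate, weak convergence.

## 1. Introduction

The joint behaviour of two maxima often changes with a covariate such as time or location. Their marginal laws change too, and may do so much less regularly. Let $(Y^{(1)},Y^{(2)})$ have continuous conditional margins $F_1(\cdot|x)$ and $F_2(\cdot|x)$ given $X=x\in\mathbb R^p$, and put $\xi_j:=-\log F_j(Y^{(j)}|X)$. The conditional copula is of extreme value type when

$$\mathbb P(\xi_1>a_1,\xi_2>a_2|X=x)=e^{-\ell_x(a_1,a_2)},\qquad \ell_x(a_1,a_2):=(a_1+a_2)A_0\Big(\frac{a_2}{a_1+a_2}\Big|x\Big).\tag{1.1}$$

Here $A_0(\cdot|x)$ is convex and $\max(t,1-t)\le A_0(t|x)\le1$ [Pickands (1981)]. The goal is to estimate $A_0(\cdot|x_0)$ at a fixed $x_0$. For the problem without covariates, see Capéraà, Fougères and Genest (1997) and Genest and Segers (2009).

The closest work is Escobar-Bach, Goegebeur and Guillou (2018). Their Theorem 3.2 gives a Gaussian limit in $\mathcal C([0,1])$ for a local minimum density power divergence estimator with estimated margins. Let $\beta,\eta,\eta_f\le1$ be the Hölder exponents in $x$ of $A_0$, of the margins and of the covariate density. Their conditions make the error in the margins negligible, and so force the normalizing sequence to be

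$$o\big(n^{\mu/(2\mu+p)}\big),\qquad \mu:=\min(\beta,\eta,\eta_f).\tag{1.2}$$

Robustness is examined there by simulation. Escobar-Bach, Goegebeur and Guillou (2020) study bias correction for the related conditional stable tail dependence function. For general conditional copulas, Veraverbeke, Omelka and Gijbels (2011) prove weak convergence under differentiability assumptions. Portier and Segers (2018) obtain a rate faster than that of the margins. They assume a scalar covariate, margins with more than three derivatives, and a twice differentiable copula that does not depend on $x$.

In the present paper we show that model (1.1) allows one to pass the barrier (1.2), with no regularity in $t$ other than convexity. For $\beta>0$ and $0<\eta\le1$, put

$$\delta_n:=n^{-\beta/(2\beta+p)}+\Big(\frac{\log^2n}{n}\Big)^{\eta/(\eta+p)}.\tag{1.3}$$

Suppose that the covariate density is bounded below near $x_0$, and that each response is replaced by an outlier with probability $\varepsilon$. Our estimator then has uniform error of order $\varepsilon+\delta_n$. If the density is continuous at $x_0$, it has a Gaussian limit in $\mathcal C([0,1])$ for any normalizing sequence $v_n\ge\log^{9/2}n$ with $v_n(\varepsilon+\delta_n)\to0$, under suitable tuning. A lower bound matches $\varepsilon+\delta_n$ up to a logarithmic factor in the second term of (1.3).

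In particular, for $\varepsilon=0$, the rate $n^{-\beta/(2\beta+p)}$ of the problem with known margins is attainable if

$$\frac1\eta<\frac1\beta+\frac1p,$$

and unattainable under the opposite strict inequality. For $p=\beta=1$ and $\eta=1/2$, the error allowed by (1.2) exceeds $n^{-1/4}$, whereas ours is $n^{-1/3}$ up to logarithms. For $p=1$ and Lipschitz margins, the rate with known margins is attained for every $\beta$. Thresholds of this kind are known for variance estimation [Shen et al. (2020)] and for treatment effects [Kennedy et al. (2024)].

The idea is as follows. In a small cell holding $m$ observations, empirical quantiles miss a prescribed direction $t$ by about $m^{-1/2}$. At a kink of $A_0$ this creates a bias of the same order, which averaging over cells does not remove. We therefore estimate, in each cell, a Bregman–Moreau envelope of $\log A_0$, for which the bias can be reduced to order $\log^2n/m$. The envelopes are averaged and only then inverted. In convex analysis this operation is the proximal average [Bauschke et al. (2008), Wang and Bauschke (2022)]. Exploiting smoothness $\beta>1$ needs a further step, because the envelope need not inherit the smoothness of $A_0$ in $x$.

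The estimator is not a minimum divergence estimator, and its limiting covariance differs from that of Escobar-Bach, Goegebeur and Guillou (2018). We make no attempt to optimize its constants or its computation.

Section 2 treats a single cell. Section 3 combines the cells and gives the error bound and the weak convergence. Section 4 contains the lower bound. The proofs are collected in the Appendix.

## 2. Estimation within a cell

We observe $n$ independent copies of $(X,Y^{(1)},Y^{(2)})$ from (1.1), contaminated as follows. Independently and with probability $\varepsilon$, the response is replaced by a draw from an arbitrary law $F_c(\cdot|X)$. Observations that are not replaced are called *clean*. The variables $\xi_{i1},\xi_{i2}$ always refer to the $i$th response before replacement.

Our assumptions concern only a cube $\mathcal X$ centered at $x_0$, rescaled to have side one. We use the maximum norm on $\mathbb R^p$.

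ASSUMPTION $(\mathcal D)$. $X$ has a density $f$, and $f\ge f_0>0$ on $\mathcal X$.

ASSUMPTION $(\mathcal A)$. Let $k:=\lceil\beta\rceil-1$. For each $t$, the partial derivatives of $x\mapsto A_0(t|x)$ of orders $1,\dots,k$ are bounded by $M$ on $\mathcal X$. Those of order $k$ (the function itself if $k=0$) are $(\beta-k)$-Hölder with constant $M$.

ASSUMPTION $(\mathcal F)$. For some $\eta\in(0,1]$, we have $|F_j(y|x)-F_j(y|x')|\le M\|x-x'\|^\eta$ for all $y\in\mathbb R$, $x,x'\in\mathcal X$ and $j=1,2$.

For $\beta,\eta\le1$, these follow from the assumptions of Theorem 3.2 in Escobar-Bach, Goegebeur and Guillou (2018).

### 2.1. An envelope of the Pickands function

Write $w(t):=t(1-t)$ and $\mathrm{kl}(r,t):=r\log\frac rt+(1-r)\log\frac{1-r}{1-t}$. For a Pickands function $A$ and $r,t\in[0,1]$, define

$$H(t):=t+w(t)\frac{A'(t+)}{A(t)},\qquad \Psi(r):=\min_{u\in[0,1]}\{\log A(u)+2\,\mathrm{kl}(r,u)\},$$

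$$D(r,t):=\log A(t)+2\,\mathrm{kl}(r,t)-\Psi(r)\ge0,$$

with $H(1):=1$. We call $\Psi$ the envelope and $D$ the gap. The interpretation of $H$ below is the basis of the estimator of Capéraà, Fougères and Genest (1997).

LEMMA 2.1. (i) *Let $(\xi_1,\xi_2)$ have the survival function $e^{-\ell}$ associated with $A$. For $b=(b_1,b_2)\in(0,\infty)^2$ and $0\le z_1\le z_2\le\infty$,*

$$\mathbb P\Big(z_1<\frac{\xi_2}{b_2}\le z_2,\ \frac{\xi_2}{b_2}\le\frac{\xi_1}{b_1}\Big)=H\Big(\frac{b_2}{b_1+b_2}\Big)\big(e^{-z_1\ell(b)}-e^{-z_2\ell(b)}\big).\tag{2.1}$$

*Thus $H$ is the distribution function of $\xi_2/(\xi_1+\xi_2)$. Moreover, $(2t-1)_+\le H(t)\le2t\wedge1$.*

(ii) *The function $D(r,\cdot)$ has a unique zero $t_r$, characterized by $t_r+H(t_r-)\le2r\le t_r+H(t_r)$. The map $r\mapsto t_r$ is $2$-Lipschitz. For $0<r<1$, both $t_r/r$ and $(1-t_r)/(1-r)$ lie in $[2/3,2]$. Finally, $|\Psi(r)|\le4\min(r,1-r)$ and*

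$$D(r,t)\ge\int_{t_r}^t\frac{u-t_r}{w(u)}\,du\ge2(t-t_r)^2.\tag{2.2}$$

### 2.2. Construction of the cell statistic

Divide the window $x_0+[-h/2,h/2]^p$, $h\le1$, into $J^p$ cubic cells $B$ of side $c:=h/J$, with centers $x_B$. Write $A_B:=A_0(\cdot|x_B)$, with envelope $\Psi_B$ and gap $D_B$.

Let $m$ be the integer part of half the smallest cell count. In each cell, the first $m$ observations form the *alignment sample* and the next $m$ form the *evaluation sample*. For $\lambda\in(0,1]$, put $m_0:=\lceil\lambda m\rceil$ and $m_1=m_2:=m$. The default is $\lambda=1$; smaller values serve only to obtain a Gaussian limit at kinks.

The last tuning parameter is a tolerance $\rho$, with which we define

$$\Delta(k):=\rho+\sqrt{k\rho/\log n},\qquad k\ge0.$$

ASSUMPTION $(\mathcal T)$. We have $\lambda nh^p\ge\log^9n$ and

$$\varepsilon+h^\beta+c^\eta+\frac{\log^2n}{\lambda nc^p}\le\rho\le\rho_0.\tag{2.3}$$

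Fix an integer $d\ge0$ with $\beta\le d+1$. Fix also a bounded kernel $K$ on $[-1/2,1/2]^p$ such that $\int KP=P(0)$ for all polynomials $P$ of degree at most $d$. The construction involves a sufficiently large constant $\gamma$, after which $\rho_0$ is taken sufficiently small. These two constants, the generic constant $C$ and the constants in $O(\cdot)$ depend only on $(p,d,M,f_0,K)$. All statements are for $n$ large, and a statistic that is undefined is set to zero.

*Alignment.* Fix a cell, and let $\widehat F_1,\widehat F_2$ be the empirical margins of its alignment sample. Put

$$q_j(a):=\widehat F_j^{-1}(e^{-a}),\qquad \widehat\xi_{ij}:=-\log\widehat F_j(Y_i^{(j)}).$$

For $0<t<1$ and $0<L\le1$, consider the alignment observations with

$$1<\min\big(\widehat\xi_{i1}/(1-t),\ \widehat\xi_{i2}/t\big)\le1+L.$$

Let $H_L(t)$ be the proportion of them for which $\widehat\xi_{i2}/t\le\widehat\xi_{i1}/(1-t)$. A small $L$ limits the distortion caused by the ranks, and a large $L$ limits the sampling error. In the spirit of multiscale confidence bands [Dümbgen (2003)], we keep the best upper bound over all scales. With $w=w(t)$, let $\widehat H(t)$ be the projection on $[(2t-1)_+,2t\wedge1]$ of

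$$\inf\Big\{H_L\big(t+\gamma\Delta(Lw)\big)+\frac{\gamma\Delta(Lw)}L:\ L\le1,\ Lw\ge\gamma^4\rho\Big\},\tag{2.4}$$

where $\inf\emptyset=\infty$. Let $\mathbb I_n:=\{0,1/n,\dots,1\}$. For $r\in[\gamma^5\rho,1-\gamma^5\rho]$, set

$$\widehat t=\widehat t(r):=\min\{t\in\mathbb I_n:\ t+\widehat H(t)\ge2r\}.$$

*Evaluation.* Let $\widehat S_1$ and $\widehat S_2$ be the frequencies of $\{Y^{(1)}\le q_1(1-\widehat t)\}$ and $\{Y^{(2)}\le q_2(\widehat t)\}$ in the evaluation sample. Let $\widehat S_0$ be the frequency of their intersection among its first $m_0$ observations. Define $\widehat\Psi_B(r):=G_r(\widehat S_0,\widehat S_1,\widehat S_2)$, where, with $l_j:=-\log s_j$,

$$G_r(s_0,s_1,s_2):=\log\frac{l_0}{l_1+l_2}+2\,\mathrm{kl}\Big(r,\frac{l_2}{l_1+l_2}\Big).$$

For the remaining $r\in[0,1]$, put $\widehat\Psi_B(r):=\widehat\Psi_B(\bar r)$, where $\bar r$ is the projection of $r$ on $[\gamma^5\rho,1-\gamma^5\rho]$.

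### 2.3. Asymptotic properties of $\widehat\Psi_B$

The true level of the threshold $q_j(a)$ is $u_j(a):=-\log F_j(q_j(a)|x_B)$. The nominal direction $t$ therefore corresponds to the true direction

$$\theta(t):=\frac{u_2(t)}{u_1(1-t)+u_2(t)}.$$

The key fact is that $\theta(\widehat t(r))$ nearly attains the minimum that defines $\Psi_B(r)$, whatever the shape of $A_B$.

LEMMA 2.2. *Under $(\mathcal D)$, $(\mathcal A)$, $(\mathcal F)$ and $(\mathcal T)$, with probability at least $1-C/n$,*

$$D_B\big(r,\theta(\widehat t(r))\big)\le C\rho\qquad\text{and}\qquad|\widehat t(r)-\tau|\le C\sqrt{w(r)\rho}$$

*for all cells $B$ and all $r\in[\gamma^5\rho,1-\gamma^5\rho]$, where $\tau$ is the zero of $D_B(r,\cdot)$.*

Let $S_j$ be the expectation of $\widehat S_j$ given the cell memberships and the alignment samples.

THEOREM 2.1. *Under the assumptions of Lemma 2.2, with probability at least $1-C/n$, for all $B$ and $r$ as in that lemma,*

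$$\widehat\Psi_B(r)=\Psi_B(r)+\sum_{j=0}^2\omega_j^*(\widehat S_j-S_j)+O(\rho),$$

*with the bounded coefficients*

$$\omega_0^*:=-\frac{e^{A_B(\tau)}}{A_B(\tau)},\qquad\omega_1^*:=e^{1-\tau}\,\frac{1-2r+\tau}{1-\tau},\qquad\omega_2^*:=e^{\tau}\,\frac{2r-\tau}{\tau}.$$

## 3. Combining the cells

### 3.1. Construction of the estimator

By Lemma 2.1,

$$\log A_B(t)=\max_r\{\Psi_B(r)-2\,\mathrm{kl}(r,t)\},$$

and the maximum is attained at $r=t+w(t)A_B'(t+)/(2A_B(t))$. This maximizer need not be smooth in $x_B$. We show that approximate maximizers can nevertheless be found in a small class of functions.

Let $\mathcal G$ be the set of functions $g=\min(P_0,\dots,P_k)$ on $[-1/2,1/2]^p$, with $k\le\lceil\log_2n\rceil$. Here the $P_j$ are polynomials of degree at most $d$, with coefficients in $n^{-1}\mathbb Z$, such that

$$\|P_0\|_{L_1}+\sum_{j=1}^k\|P_j-P_{j-1}\|_{L_1}\le10.\tag{3.1}$$

Let $I_t:=\{z\in[-1,1]:2tz\le1,\ -2(1-t)z\le1\}$. Denote by $g_B(t)$ the projection of $g((x_B-x_0)/h)$ on $I_t$, and put $r_B(t,g):=t+w(t)g_B(t)$.

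LEMMA 3.1. *We have $\log|\mathcal G|\le C\log^2n$. For $0<\zeta\le1$, the class $\mathcal G$ is covered by $\exp(C\zeta^{-3/2})$ balls of radius $\zeta$ in the supremum norm. Under $(\mathcal A)$ and $(\mathcal T)$, for every $t\in[0,1]$ there is $g_t^*\in\mathcal G$ such that $D_B(r_B(t,g_t^*),t)\le C\rho$ for all cells $B$.*

Let $W_B:=h^{-p}\int_BK((x-x_0)/h)\,dx$, with positive and negative parts $W_B^+$ and $W_B^-$. For $t\in\mathbb I_n$, define

$$T^\pm(t,g):=\sum_BW_B^\pm\big\{\widehat\Psi_B(r_B(t,g))-2\,\mathrm{kl}(r_B(t,g),t)\big\},$$

$$\log\widehat A_n(t|x_0):=\max_{g\in\mathcal G}T^+(t,g)-\max_{g\in\mathcal G}T^-(t,g),\tag{3.2}$$

and interpolate $\log\widehat A_n$ linearly. When $\beta\le1$, one may take $d=0$ and $K\ge0$. Then $T^-=0$ and $\mathcal G$ consists of constants, so that (3.2) is a one-dimensional maximization.

### 3.2. Asymptotic properties of $\widehat A_n(t|x_0)$

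We begin with an error bound, which also quantifies robustness.

THEOREM 3.1. *Under $(\mathcal D)$, $(\mathcal A)$, $(\mathcal F)$ and $(\mathcal T)$, for every $u\ge0$, with probability at least $1-C/n-e^{-u}$,*

$$\sup_{t\in[0,1]}\big|\log\widehat A_n(t|x_0)-\log A_0(t|x_0)\big|\le C\Big(\rho+\sqrt{\frac{1+u}{\lambda nh^p}}\Big).$$

For the limit law, write $A:=A_0(\cdot|x_0)$ and $\ell:=\ell_{x_0}$. Let $\mathbb B$ be the continuous centered Gaussian field on $[0,1]^2$ with covariance $e^{-\ell(a\vee a')}-e^{-\ell(a)-\ell(a')}$. The uncontaminated law is now fixed, while $\varepsilon$ and $F_c$ may depend on $n$.

THEOREM 3.2. *Assume $(\mathcal D)$, $(\mathcal A)$, $(\mathcal F)$ and $(\mathcal T)$, and let $f$ be continuous at $x_0$. If $J\to\infty$ and $\sqrt{\lambda nh^p}\,\rho\to0$, then*

$$\sqrt{\lambda nh^p}\big(\widehat A_n(\cdot|x_0)-A\big)\rightsquigarrow\|K\|_2\sqrt{2/f(x_0)}\ \mathbb A\qquad\text{in }\mathcal C([0,1])$$

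*in each of the following cases.*

(i) *$\lambda\to0$, $A$ is arbitrary, and $\mathbb A(t)=-e^{A(t)}\mathbb B(1-t,t)$.*

(ii) *$\lambda=1$, $A$ is differentiable on $(0,1)$, and*

$$\mathbb A(t)=-e^{A(t)}\mathbb B(1-t,t)+e^{1-t}\{A(t)-tA'(t)\}\mathbb B(1-t,0)+e^t\{A(t)+(1-t)A'(t)\}\mathbb B(0,t).$$

It remains to choose the tuning parameters. Let $\widetilde A_n$ be $\widehat A_n(\cdot|x_0)$ truncated to $[1/2,1]$.

COROLLARY 3.1. *Assume $(\mathcal D)$, $(\mathcal A)$ and $(\mathcal F)$.*

(i) *If $\varepsilon\le\rho_0/2$, there is a tuning with $\lambda=1$ for which $\mathbb E\|\widetilde A_n-A\|_\infty\le C(\varepsilon+\delta_n)$.*

(ii) *If $v_n^2\ge\log^9n$ and $v_n(\varepsilon+\delta_n)\to0$, the tuning conditions of either case of Theorem 3.2 can be met with $\sqrt{\lambda nh^p}=v_n$.*

(iii) *There is an estimator that does not depend on $\varepsilon$, $\eta$ or $\beta\le d+1$ and whose uniform error is, with probability at least $1-C\log n/n$, at most*

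$$C\big\{\varepsilon+(\log n/n)^{\beta/(2\beta+p)}+(\log^2n/n)^{\eta/(\eta+p)}\big\}.$$

For $\varepsilon>\rho_0/2$, a constant estimator satisfies the bound in (i). Replacing $\widetilde A_n$ by a nearest Pickands function in the supremum norm at most doubles its error.

## 4. Optimality of the rate

Let $\mathcal P_\varepsilon$ be the set of models that satisfy $(\mathcal D)$, $(\mathcal A)$ and $(\mathcal F)$ with contamination probability $\varepsilon$.

THEOREM 4.1. *Let $\beta>0$, $0<\eta\le1$, $M>0$ and $0<f_0\le1$. There is $c_*>0$ such that, for all large $n$, all $\varepsilon\in[0,1/2]$ and every estimator $\widehat a$,*

$$\sup_{\mathcal P_\varepsilon}\mathbb P\Big(|\widehat a-A_0(1/2|x_0)|\ge c_*\Big\{\varepsilon+n^{-\beta/(2\beta+p)}+\frac{n^{-\eta/(\eta+p)}}{\log^6n}\Big\}\Big)\ge\frac14.$$

The proof shows that the third term is present even if $A_0$ does not depend on $x$, the covariate is uniform and one margin is known. Together with Corollary 3.1, the theorem shows that the minimax risk has exact order $\varepsilon+n^{-\beta/(2\beta+p)}$ when $1/\eta<1/\beta+1/p$. In the other cases we determine it only up to logarithms.

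## APPENDIX: PROOFS OF THE RESULTS

In A.2–A.6 we condition on the cell memberships. The observations are then independent, and identically distributed within each cell. Under $(\mathcal T)$ there are at most $n$ cells. By Chernoff's bound, $m\ge f_0nc^p/5$ with probability at least $1-1/n$, and we work on this event. Then

$$\frac{\log n}{m_0}\le\frac{C\rho}{\log n},\qquad \rho\ge\frac1n,\qquad N_j:=m_jJ^p\ge\frac{f_0\lambda nh^p}5.$$

Since $c^{\min(\beta,1)}\le h^\beta+c^\eta$, the functions $A_0(t|\cdot)$ and $F_j(y|\cdot)$ vary by $O(\rho)$ on a cell. We repeatedly use that $\Delta(k)$ increases and $\Delta(k)/k$ decreases.

We need two empirical process bounds. The first is the relative Vapnik–Červonenkis inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. Let $P_{m'}$ be the empirical measure of $m'\le n$ independent draws from $P$. With probability at least $1-n^{-2}$, uniformly over a fixed VC class of sets,

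$$|P_{m'}E-PE|\le C\big(\sqrt{PE\,\log n/m'}+\log n/m'\big).$$

For $m'\ge m_0$, this gives $PE\le2P_{m'}E+C\rho$ and hence

$$|P_{m'}E-PE|\le C\Delta\big(\min(PE,P_{m'}E)\big).\tag{A.1}$$

For the second bound, let $V_1,\dots,V_N$ be independent. Let $\mathcal H$ be a uniformly bounded, pointwise measurable class whose $L_2(Q)$ entropy at radius $\zeta$ is at most $C\zeta^{-3/2}$ for every $Q$. If $N^{-1}\sum_i\mathbb E\phi(V_i)^2\le s^2$ for all $\phi\in\mathcal H$, then

$$\mathbb E\sup_{\phi\in\mathcal H}\Big|N^{-1/2}\sum_i\{\phi(V_i)-\mathbb E\phi(V_i)\}\Big|\le C(s^2+N^{-1/2})^{1/8}.\tag{A.2}$$

Indeed, symmetrization and the entropy integral [van der Vaart and Wellner (1996), Lemma 2.3.6 and Corollary 2.2.8] bound the left side by $C\,\mathbb E\widehat s^{1/4}$, where $\widehat s^2:=\sup_\phi N^{-1}\sum_i\phi(V_i)^2\le C$. The same bound for the class of squares gives $\mathbb E\widehat s^2\le s^2+CN^{-1/2}$.

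### A.1. Proof of Lemma 2.1

(i) Differentiate the survival function in $a_2$, first for rational $a_1$, and then take limits from below in $a_1$. For almost every $a_2$ and all $a_1>0$, with $t=a_2/(a_1+a_2)$, this gives

$$\mathbb P(\xi_1\ge a_1|\xi_2=a_2)\,e^{-a_2}=\{A(t)+(1-t)A'(t+)\}e^{-\ell(a_1,a_2)}.$$

Integration along $a=zb$ yields (2.1). Taking $z_1=0$ and $z_2=\infty$ identifies $H$. Next,

$$H=\frac{t\{A+(1-t)A'\}}A,\qquad 1-H=\frac{(1-t)\{A-tA'\}}A.$$

Both braces are at most one by convexity, and $A\ge1/2$. The bounds on $H$ follow.

(ii) The function $D(r,\cdot)$ is locally absolutely continuous on $(0,1)$, with derivative

$$\{t+H(t)-2r\}/w(t).\tag{A.3}$$

The increments of $t+H(t)$ are at least those of $t$. This gives the characterization of $t_r$, its Lipschitz property and (2.2). The bounds on $H$ give $t_r\le2r\le3t_r$ and $1-t_r\le2(1-r)\le3(1-t_r)$. Finally,

$$0\ge\log A(r)\ge\Psi(r)\ge\log A(t_r)\ge-2\min(t_r,1-t_r).\qquad\square$$

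### A.2. Proof of Lemma 2.2

Apply (A.1) to the pairs $(\xi_{i1},\xi_{i2})$ of each alignment sample, for Boolean combinations of at most four half-planes. Apply it also to the outlier indicators, so that the fraction of outliers is $O(\rho)$. These bounds hold in all cells with probability at least $1-C/n$, and the rest of the proof is deterministic.

Fix a cell $B$. Let $\bar H$ be the average, given $X\in B$, of the functions $H$ associated with $A_0(\cdot|X)$. Extend it by $0$ and $1$ outside $[0,1]$. The constants in Steps 1 and 2 do not depend on $\gamma$.

*Step 1: distortion of the levels.* Put $u_j(0):=0$ and $v(a):=e^{-u_j(a)}$. Let $\mathbb U$ be the empirical distribution function of the uniform variables $U_i:=e^{-\xi_{ij}}$. For a clean observation, $(\mathcal F)$ gives

$$Y_i^{(j)}\le q_j(a)\Rightarrow U_i\le v(a)+C\rho,\qquad Y_i^{(j)}\ge q_j(a)\Rightarrow U_i\ge v(a)-C\rho.\tag{A.4}$$

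We have $\widehat F_j(q_j(a)-)\le e^{-a}\le\widehat F_j(q_j(a))$. The outliers, and any interval of length $O(\rho)$, carry empirical mass $O(\rho)$. Hence $\mathbb U(v(a))=e^{-a}+O(\rho)$. By (A.1), for $0\le a<a'\le2$,

$$v(a)-v(a')=e^{-a}-e^{-a'}+O(\Delta(a'-a)).$$

In particular, $v(a)=e^{-a}+O(\Delta(a))\ge e^{-3}$. Divide the display by $v(a)$, use $y\Delta(a)\le2\Delta(y)$ for $y\le2$, and take logarithms. This gives

$$u_j(a')-u_j(a)=a'-a+O(\Delta(a'-a)).\tag{A.5}$$

Write $b_1:=u_1(1-t)$ and $b_2:=u_2(t)$, with primes for $t'>t$. Then $b_1+b_2=1+O(\Delta(1))$, and

$$\theta(t)-t=\frac{(1-t)b_2-tb_1}{b_1+b_2},\qquad\theta(t')-\theta(t)=\frac{b_1(b_2'-b_2)+b_2(b_1-b_1')}{(b_1+b_2)(b_1'+b_2')}.$$

So $\theta$ is nondecreasing, and (A.5) yields

$$\theta(t)=t+O(\Delta(w(t))),\qquad\theta(t')-\theta(t)=t'-t+O(\Delta(t'-t)).\tag{A.6}$$

*Step 2: the local proportions.* Let $w=w(t)$ and $\Delta=\Delta(Lw)$. We claim that, if $Lw\ge C_1\rho$ with $C_1$ large,

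$$\bar H(\theta(t)-C\Delta)-C\Delta/L\le H_L(t)\le\bar H(\theta(t)+C\Delta)+C\Delta/L.\tag{A.7}$$

Suppose first that $t\le1/2$, so that $t\le2w$. Put $(a_1,a_2):=(1-t,t)$. By (A.5), $b_j/a_j\in[1/2,2]$. Moreover, for $1\le z\le1+L$,

$$u_j(za_j)-zb_j=O\big(\Delta(La_j)+L\Delta(a_j)\big)=O(\Delta(La_j)).$$

For a clean observation, let $\widehat R_j:=\widehat\xi_{ij}/a_j$ and $R_j:=\xi_{ij}/b_j$. Note that $\widehat\xi_{ij}\le a$ is equivalent to $Y_i^{(j)}\ge q_j(a)$, and that $\Delta(La_j)/a_j\le\Delta/w$. Thus (A.4) gives, with $\delta:=C\Delta/w$ and for all $z\in[1,1+L]$,

$$\widehat R_j\le z\Rightarrow R_j\le z+\delta,\qquad\widehat R_j>z\Rightarrow R_j>z-\delta.$$

For $z>1$, it follows by taking limits that $\widehat R_j\ge z$ implies $R_j\ge z-\delta$. The ratio $\delta/L$ is as small as we wish when $C_1$ is large.

Use these implications at $z=1$, $z=1+L$ and $z=\widehat R_2$. The event counted in the numerator of $H_L(t)$ then lies between $E^-$ and $E^+$, where

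$$E^\pm:=\{1\mp\delta<R_2\le1+L\pm\delta,\ R_2\le e^{\pm3\delta}R_1\}.$$

This remains true if ties $\widehat R_1=\widehat R_2$ are excluded from the numerator. The event counted in the denominator lies between the two events $\{1\mp\delta<\min(R_1,R_2)\le1+L\pm\delta\}$.

Let $l:=\ell_{x_B}(b_1,b_2)\in[1/4,2]$ and $\mu_L:=e^{-l}-e^{-(1+L)l}$, which is of exact order $L$. For $x\in B$, we have $\ell_x(e^{\mp3\delta}b_1,b_2)=l+O(\delta)$. By (2.1) and $\bar H(u)\le2u$,

$$\mathbb P(E^\pm)=\bar H(\theta^\pm)\mu_L+O(t\delta),\qquad\theta^\pm:=\frac{b_2}{e^{\mp3\delta}b_1+b_2}=\theta(t)+O(\Delta).$$

Here the probability is that of a fixed set, evaluated at the realized $b_1,b_2$. It is $O(Lw)$, so sampling error and outliers together contribute $O(\Delta)$ to the numerator frequency. In the same way, the denominator frequency is $\mu_L+O(\delta+\Delta(L))=\mu_L\{1+O(\delta/L)\}$. Since $\bar H(\theta^\pm)=O(t)$ and $t\delta=O(\Delta)$, taking the ratio proves (A.7).

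For $t>1/2$, exchange the coordinates and apply the argument to $1-H_L(t)$. The left limits of $\bar H$ that arise are absorbed by increasing $C$.

*Step 3: all scales together.* Let $L$ be admissible in (2.4), and put $t':=t+\gamma\Delta$. We have $\Delta\le2Lw/\gamma^2$, so $w(t')/w\in[1/2,3/2]$ for large $\gamma$. Since $\Delta(\gamma\Delta)\le2\sqrt\gamma\,\Delta$, (A.6) shows that $\theta(t')-\theta(t)\in[\gamma\Delta/2,3\gamma\Delta/2]$. Applying (A.7) at $t'$ gives

$$\bar H(\theta(t))\le H_L(t')+\gamma\Delta/L\le\bar H(\theta(t)+2\gamma\Delta)+2\gamma\Delta/L.$$

The function $\bar H$ obeys the bounds of Lemma 2.1(i). The projection that defines $\widehat H$ therefore costs at most $2|\theta(t)-t|$ in these inequalities. Writing $k=Lw$, we obtain, for all $k\in[\gamma^4\rho,w]$,

$$\bar H(\theta(t))-C\Delta(w)\le\widehat H(t)\le\bar H\big(\theta(t)+C\Delta(k)\big)+Cw\frac{\Delta(k)}k.\tag{A.8}$$

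*Step 4: the gap.* Fix $r$, and let $t^-:=\widehat t-1/n$. Then

$$t^-+\widehat H(t^-)<2r\le\widehat t+\widehat H(\widehat t).\tag{A.9}$$

For $t\in\{t^-,\widehat t\}$, the range of $\widehat H$ implies that $t/r$ and $(1-t)/(1-r)$ lie in $[1/2,3]$. In particular, $w(t)\ge\gamma^4\rho$. By (A.6) and for large $\gamma$, the points $\theta_-:=\theta(t^-)$ and $\theta_+:=\theta(\widehat t)$ belong to the interval

$$\mathcal I:=\{u:\ u/r\in[1/4,4],\ (1-u)/(1-r)\in[1/4,4]\},$$

and $0\le\theta_+-\theta_-\le C\rho$.

Define $\Phi(u):=\mathbb E[\log A_0(u|X)|X\in B]+2\,\mathrm{kl}(r,u)$. By (A.3), $\Phi'(u)=\{u+\bar H(u)-2r\}/w(u)$. As in Lemma 2.1, the minimizer $\bar t$ of $\Phi$ lies in $\mathcal I$. On $\mathcal I$, $w(u)$ is of exact order $\widehat w:=w(\widehat t)$, and $|\Phi'|\le C$.

Suppose that $\bar t\le\theta_+$. For $u=\theta_--y$ with $y\ge0$, (A.8) and (A.9) give $u+\bar H(u)-2r\le C\Delta(\widehat w)-y$. Therefore

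$$\Phi(\theta_+)-\Phi(\bar t)\le C\rho+C\Delta(\widehat w)^2/\widehat w\le C\rho.$$

Suppose instead that $\bar t>\theta_+$, and write $u=\theta_++y$. By (A.8) and (A.9), there is a constant $C_2$ such that

$$2r-u-\bar H(u)\le C_2\widehat w\,\Delta(k)/k-y\qquad\text{whenever }\gamma^4\rho\le k\le\widehat w,\ y\ge C_2\Delta(k).$$

Taking $k=\widehat w$ shows that $\bar t-\theta_+\le C_2\Delta(\widehat w)$. Use $|\Phi'|\le C$ for $y\le C_2\Delta(\gamma^4\rho)$, and substitute $y=C_2\Delta(k)$ on the remaining range. As $\rho\ge1/n$,

$$\Phi(\theta_+)-\Phi(\bar t)\le C\rho+C\int_\rho^1\frac{\Delta(k)\Delta'(k)}k\,dk\le C\rho+C\int_\rho^1\Big(\frac\rho{k\log n}+\frac{\rho^{3/2}}{k^{3/2}}\Big)dk\le C\rho.$$

The function $\Phi$ differs from $\log A_B+2\,\mathrm{kl}(r,\cdot)$ by $O(\rho)$, so $D_B(r,\theta_+)\le C\rho$ in both cases. Since $\tau\in\mathcal I$, (2.2) gives $(\theta_+-\tau)^2\le Cw(r)\rho$. The bound on $\widehat t-\tau$ follows from (A.6). $\square$

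### A.3. Proof of Theorem 2.1

We work on the event of A.2. We also apply (A.1) to the observed responses of the evaluation samples, with sizes $m_0$ and $m$, for quadrants and half-planes.

Put $(r_0,r_1,r_2):=(1,1-r,r)$. Then

$$G_r=\log l_0+\log(l_1+l_2)-2r_1\log(l_1/r_1)-2r_2\log(l_2/r_2).$$

On the box $\mathcal Q:=\{s:r_j/8\le-\log s_j\le12r_j,\ j=0,1,2\}$, we therefore have

$$|\partial_jG_r|\le C,\qquad|\partial_j\partial_kG_r|\le C/\sqrt{r_jr_k}.$$

With $b=(u_1(1-\widehat t),u_2(\widehat t))$, define

$$s^\circ:=(e^{-\ell_{x_B}(b)},e^{-b_1},e^{-b_2}),\qquad s^*:=(e^{-A_B(\tau)},e^{-(1-\tau)},e^{-\tau}).$$

Lemma 2.2 gives $G_r(s^\circ)=\Psi_B(r)+D_B(r,\theta(\widehat t))=\Psi_B(r)+O(\rho)$. Direct differentiation gives $\nabla G_r(s^*)=\omega^*$.

Copulas are Lipschitz, $\varepsilon\le\rho$, and the model varies by $O(\rho)$ on the cell. Hence $S_j=s_j^\circ+O(\rho)$. By (A.1), applied to the complementary events when $j=1,2$, we also have $\widehat S_j-S_j=O(\Delta(r_j))$. The constants in these two estimates do not depend on $\gamma$. Since $-\log s_j^\circ\in[r_j/4,6r_j]$ and $r_j\ge\gamma^5\rho$, the points $\widehat S$, $s^\circ$ and $s^*$ lie in $\mathcal Q$ when $\gamma$ is large.

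By Lemma 2.2 and (A.5), their $j$th coordinates differ by $O(\sqrt{r_j\rho})$. Taylor expansion at $s^*$ gives

$$G_r(\widehat S)-G_r(s^\circ)=\omega^*\cdot(\widehat S-s^\circ)+O(\rho)=\omega^*\cdot(\widehat S-S)+O(\rho).\qquad\square$$

### A.4. Proof of Lemma 3.1

All norms on polynomials of degree at most $d$ are equivalent. So (3.1) bounds the coefficients, which gives the bound on $|\mathcal G|$.

It also bounds the length of the path $P_0,\dots,P_k$ in the supremum norm. We can therefore select $C/\zeta$ vertices such that every vertex is within $\zeta/2$ of a selected one. Replace these by points of a $\zeta/2$-net of a fixed ball of polynomials. The minimum changes by at most $\zeta$, so the entropy is at most $C\zeta^{-1}\log(2/\zeta)\le C\zeta^{-3/2}$.

For $t\in\{0,1\}$ the gap is zero, so let $0<t<1$. Extend $A_0(\cdot|x)$ convexly by $A_0(u|x):=u$ for $u>1$, and put

$$a_x(u):=\frac{A_0(u|x)}{2A_0(t|x)},\qquad0\le u\le3.$$

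This function is convex and $1$-Lipschitz in $u$, and $a_x(t)=1/2$. By $(\mathcal A)$ and Taylor's formula, for each $u$ it is within $\delta:=C\rho\in[1/n,1]$ of a polynomial in $x$ of degree at most $d$ on the window. We identify the window with $[-1/2,1/2]^p$.

Let $y_j:=2^j\delta$, and let $k$ be the first index with $y_k\ge1$. The quotients

$$Q_j(x):=\frac{a_x(t+y_j)-1/2}{y_j},\qquad 0\le j\le k,$$

lie in $[-1,1]$ and increase with $j$. Each is within $2^{-j}$ of a polynomial. After rounding the coefficients and adding a constant, we obtain $P_j$ with

$$0\le P_j-Q_j\le2^{1-j}+C/n.$$

The $L_1$ norms of $Q_j-Q_{j-1}$ sum to at most $2$. The left side of (3.1) is thus at most $9+C\log n/n$, and $g_t^*:=\min_jP_j$ belongs to $\mathcal G$.

Fix $x=x_B$, and let $z$ be the projection of $g_t^*(x)$ on $I_t$. Since $a_x'(t+)\in I_t$, we have $a_x'(t+)\le z\le\min_jP_j(x)$. Consider $zy-\{a_x(t+y)-1/2\}$ for $t+y\in[0,1]$. It is nonpositive for $y\le0$, and at most $2\delta$ for $0\le y\le\delta$. For $y_j\le y\le2y_j$, it is at most $y(P_j-Q_j)\le C\rho$.

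Put $\alpha:=t+2w(t)z$, which lies in $[0,1]$. For $0<u<1$, the preceding bounds and the weighted arithmetic–geometric mean inequality give

$$\frac{A_B(u)}{A_B(t)}+C\rho\ge1+2z(u-t)=(1-\alpha)\frac{1-u}{1-t}+\alpha\frac ut\ge\Big(\frac{1-u}{1-t}\Big)^{1-\alpha}\Big(\frac ut\Big)^\alpha.$$

Multiply this by $1\ge(\frac{1-u}{1-t})^{1-t}(\frac ut)^t$ and take logarithms. With $r=(t+\alpha)/2=r_B(t,g_t^*)$, we get

$$\log A_B(u)+2\,\mathrm{kl}(r,u)\ge\log A_B(t)+2\,\mathrm{kl}(r,t)-C\rho.$$

Minimizing over $u$ completes the proof. $\square$

### A.5. Proof of Theorem 3.1

Let $E_1(t):=\{\xi_1>1-t\}$, $E_2(t):=\{\xi_2>t\}$ and $E_0(t):=E_1(t)\cap E_2(t)$. Let $\nu_{B,j}(t)$ be the centered frequency of $E_j(t)$ among the first $m_j$ evaluation observations of $B$. Define

$$\omega_B(t,g):=\Big(-\frac{e^{A_B(t)}}{A_B(t)},\ e^{1-t}\{1-2tg_B(t)\},\ e^t\{1+2(1-t)g_B(t)\}\Big),$$

$$Z^\pm(t,g):=\sum_BW_B^\pm\sum_{j=0}^2\omega_{B,j}(t,g)\,\nu_{B,j}(t),$$

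$$D^\pm(t,g):=\sum_BW_B^\pm D_B(r_B(t,g),t),\qquad T_0^\pm(t):=\sum_BW_B^\pm\log A_B(t).$$

Note that $|W_B|\le CJ^{-p}$.

*The remainder.* Condition on the alignment samples, on the event of A.2, and fix $(t,g)\in\mathbb I_n\times\mathcal G$. In cell $B$, use the expansion of Theorem 2.1 at the projection $\bar r_B$ of $r_B=r_B(t,g)$. By Lemma 2.1, this projection changes $\Psi_B$ and the zero of the gap by $O(\rho)$. Let $\tau_B$ be the zero of $D_B(\bar r_B,\cdot)$. By (2.2),

$$d_B:=|\tau_B-t|+\sqrt\rho\le C\{D_B(r_B,t)+\rho\}^{1/2}.$$

By Lemma 2.2 and (A.5), the event counted by $\widehat S_j$ and the event $E_j(t)$ differ with probability $O(d_B)$. The coefficients satisfy

$$|\omega_0^*-\omega_{B,0}|+(1-t)|\omega_1^*-\omega_{B,1}|+t|\omega_2^*-\omega_{B,2}|\le Cd_B.$$

For the last term, this follows from the boundedness of $\omega_2^*$ and the identities $\tau_Be^{-\tau_B}\omega_2^*=2\bar r_B-\tau_B$ and $te^{-t}\omega_{B,2}=2r_B-t$. The middle term is symmetric, and the first is immediate.

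The indicators of $E_1(t)$ and $E_2(t)$ have variances at most $1-t$ and $t$. Hence $\omega_j^*(\widehat S_j-S_j)-\omega_{B,j}\nu_{B,j}(t)$ is an average of $m_j$ independent, bounded, centered variables of variance $O(d_B)$. After weighting by $W_B^\pm$ and summing over $B$, each summand is $O(1/N_0)$ and the total variance is at most

$$\frac C{N_0}\sum_BW_B^\pm d_B\le\frac C{N_0}(D^\pm+\rho)^{1/2}.$$

Apply Bernstein's inequality and a union bound over the $\exp(C\log^2n)$ choices of $(t,g,j,\pm)$. With probability at least $1-1/n$, the three weighted sums together are bounded, for all $(t,g,\pm)$, by

$$C(D^\pm+\rho)^{1/4}\frac{\log n}{\sqrt{N_0}}+C\frac{\log^2n}{N_0}\le\frac{D^\pm+\rho}2+C\Big(\frac{\log^2n}{N_0}\Big)^{2/3}.$$

The inequality is Young's. The last term is $o(N_0^{-1/2})$, because $N_0\ge\log^9n/C$. With $\rho':=\rho+(\log^2n/N_0)^{2/3}$, Theorem 2.1 now gives

$$|T^\pm-T_0^\pm+D^\pm-Z^\pm|\le D^\pm/2+C\rho'\qquad\text{on }\mathbb I_n\times\mathcal G.$$

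Let $\widehat g_t$ maximize $T^\pm(t,\cdot)$. By Lemma 3.1, with probability at least $1-C/n$, for all $t\in\mathbb I_n$,

$$Z^\pm(t,g_t^*)-C\rho'\le\max_gT^\pm(t,g)-T_0^\pm(t)\le Z^\pm(t,\widehat g_t)-\tfrac12D^\pm(t,\widehat g_t)+C\rho'.\tag{A.10}$$

*The leading term.* The coefficients $J^pW_B^\pm\omega_{B,j}(t,g)$ are bounded and Lipschitz in $(t,g)$, uniformly in $B$, when $g$ carries the supremum norm. The events $E_j(t)$ form a VC class. By Lemma 3.1, their products, viewed as functions of $(B,\xi_1,\xi_2)$, satisfy the entropy condition of (A.2). This remains true if all constants in $[-1,1]$ are added to $\mathcal G$.

Thus the $j$th part of $Z^\pm$ has expected supremum $O(N_j^{-1/2})$. By the bounded differences inequality,

$$\sup_{t,g,\pm}|Z^\pm(t,g)|\le C\sqrt{(1+u)/N_0}$$

with probability at least $1-e^{-u}$.

*The bias.* The kernel reproduces polynomials of degree at most $d$, so $(\mathcal A)$ gives

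$$T_0^+(t)-T_0^-(t)=\int K(z)\log A_0(t|x_0+hz)\,dz+O(\rho)=\log A_0(t|x_0)+O(\rho).\tag{A.11}$$

Together with (A.10), this proves the bound on $\mathbb I_n$. Interpolation adds $O(1/n)$, since $\log A_0(\cdot|x_0)$ is $2$-Lipschitz. $\square$

### A.6. Proof of Theorem 3.2

We have $h\to0$ and $nc^p/\log n\to\infty$. Continuity of $f$ and Chernoff's bound give $N_0/(\lambda nh^p)\to f(x_0)/2$ in probability. It suffices to argue conditionally, along any sequence of cell memberships for which this convergence holds. Then $\rho'=o(N_0^{-1/2})$. We first show that, uniformly on $\mathbb I_n$,

$$\log\widehat A_n(t|x_0)-\log A(t)=Z(t)+o_{\mathbb P}(N_0^{-1/2})\tag{A.12}$$

for a linear statistic $Z$.

In case (i), the parts $j=1,2$ of $Z^\pm$ are uniformly $O_{\mathbb P}(N_1^{-1/2})=o_{\mathbb P}(N_0^{-1/2})$. The part $j=0$ does not depend on $g$. So (A.10) and (A.11) give (A.12), with

$$Z(t):=-\sum_BW_B\frac{e^{A_B(t)}}{A_B(t)}\nu_{B,0}(t).$$

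In case (ii), the functions $g^0(t):=A'(t)/(2A(t))$ and $r^0(t):=t+w(t)g^0(t)$ are continuous on $[0,1]$. Let $D$ and $t_r$ refer to $A$. Then $r=r^0(t_r)$ for every $r$, and $D\le D_B+o(1)$ uniformly. By (2.2) and the uniform continuity of $r^0$, for each $\zeta>0$ there is $\zeta'>0$ such that, for large $n$ and all $B,r,t$,

$$D_B(r,t)\le\zeta'\quad\Longrightarrow\quad|r-r^0(t)|\le\zeta.$$

Markov's inequality then shows that $\sum_BW_B^\pm|r_B(t,g)-r^0(t)|\to0$, uniformly over the nonrandom set

$$\mathcal N^\pm:=\{(t,g)\in\mathbb I_n\times\mathcal G:\ D^\pm(t,g)\le N_0^{-1/4}\}.$$

By (A.10), with probability tending to one, this set contains $(t,\widehat g_t)$ and $(t,g_t^*)$ for all $t\in\mathbb I_n$.

Regard $g^0(t)\in I_t$ as a constant function of the covariate. The difference $Z^\pm(t,g)-Z^\pm(t,g^0(t))$ involves only $j=1,2$. Express it through the complements of $E_j(t)$. The average second moment of the functions that index it is then at most

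$$C\sum_BW_B^\pm w(t)\{g_B(t)-g^0(t)\}^2\le C\sum_BW_B^\pm|r_B(t,g)-r^0(t)|.$$

By (A.2), the difference is $o_{\mathbb P}(N_0^{-1/2})$ uniformly on $\mathcal N^\pm$. Hence (A.12) holds with $Z(t):=Z^+(t,g^0(t))-Z^-(t,g^0(t))$.

In both cases, $\sqrt{N_0}Z$ is a sum of independent centered processes that are uniformly $O(N_0^{-1/2})$. Since $J\to\infty$, we have $J^p\sum_BW_B^2\to\|K\|_2^2$. Also, $A_0(\cdot|x)\to A$ uniformly on the window. The covariance of $\sqrt{N_0}Z$ therefore converges to that of $\|K\|_2\mathbb A/A$, and Lindeberg's theorem gives finite dimensional convergence.

The coefficients are equicontinuous in $t$, and $\mathbb P(E_j(t)\triangle E_j(t'))\le2|t-t'|$. So (A.2), applied to increments, gives asymptotic equicontinuity. The linear interpolation of $\sqrt{N_0}Z$ thus converges weakly in $\mathcal C([0,1])$ to $\|K\|_2\mathbb A/A$. Exponentiating (A.12) completes the proof. $\square$

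### A.7. Proof of Corollary 3.1

Let $\bar c:=(\log^2n/n)^{1/(\eta+p)}$. In (i) and (ii), take $\rho$ equal to the left side of (2.3).

(i) Choose $h=n^{-1/(2\beta+p)}$ and $J=\lceil h/\bar c\rceil$. If $J>1$, then $c\in[\bar c/2,\bar c]$. If $J=1$, then $c=h\le\bar c$ and $\log^2n/(nc^p)=h^{2\beta}\log^2n$. In both cases $\rho\le\varepsilon+C\delta_n$. Integrate the tail bound of Theorem 3.1.

(ii) For $\lambda=1$, choose

$$h=(v_n^2/n)^{1/p},\qquad J=\big\lceil\max\big(h/\bar c,(\log n)^{1/p}\big)\big\rceil.$$

Then $v_nh^\beta\to0$, and $\rho\le\varepsilon+h^\beta+C\delta_n+C\log^3n/v_n^2=o(1/v_n)$. For $\lambda\to0$, multiply $h$ and $J$ by integers $k_n\to\infty$, and take $\lambda=k_n^{-p}$. This multiplies $\rho$ by at most $k_n^{\max(\beta,p)}$, which is harmless if $k_n$ grows slowly enough.

(iii) We use the method of Lepski (1990). Take $\lambda=1$. For $k\ge0$, let $\rho_k:=2^{-k}\rho_0$ and $nc_k^p:=4\log^2n/\rho_k$. Let $h_k$ be the smallest multiple of $c_k$ with

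$$nh_k^p\ge\max(\log^9n,\ \rho_k^{-2}\log n).$$

Stop before the first $k$ with $h_k>1$. This gives $O(\log n)$ truncated estimators $\widetilde A^{(k)}$.

Let $\rho^*$ be the expression in braces in (iii). Assumption $(\mathcal T)$ holds whenever $\rho_k\ge C\rho^*$. If there is no such $k$, the claim is trivial; otherwise let $k^*$ be the largest one. By Theorem 3.1 with $u=\log n$, there is a constant $C_3$ such that $\|\widetilde A^{(k)}-A\|_\infty\le C_3\rho_k$ for all $k\le k^*$, with the stated probability.

Select the largest $k$ for which $\|\widetilde A^{(k)}-\widetilde A^{(i)}\|_\infty\le2C_3\rho_i$ for all $i\le k$. On the above event the selected index is at least $k^*$, so the error is at most $3C_3\rho_{k^*}\le C\rho^*$. $\square$

### A.8. Proof of Theorem 4.1

Take $X$ uniform on $\mathcal X$. It suffices to treat the three terms separately. We use Le Cam's method [Tsybakov (2009), Chapter 2]. Suppose that two priors give the target fixed values at distance $2s$, and that the resulting laws of the sample are within $1/2$ in total variation. Then every estimator errs by at least $s$, with probability at least $1/4$, under some model.

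*The first two terms.* Use known margins and $A_\alpha(t):=1-\alpha w(t)$, with $\alpha\in[1/4,3/4]$. Writing $t=a_2/(a_1+a_2)$, the density of $(\xi_1,\xi_2)$ is

$$e^{-(a_1+a_2)A_\alpha(t)}\Big\{(1-\alpha t^2)\big(1-\alpha(1-t)^2\big)+\frac{2\alpha w(t)}{a_1+a_2}\Big\}.$$

Its score in $\alpha$ is bounded by $a_1+a_2+C$. The Hellinger distance between two members is therefore $O(|\alpha-\alpha'|)$.

Compare $\alpha\equiv1/2$ with $\alpha(x)=1/2+c_0h^\beta\chi((x-x_0)/h)$. Here $h=n^{-1/(2\beta+p)}$, and $\chi$ is a smooth bump with $\chi(0)=1$. For small $c_0$, $(\mathcal A)$ holds and the squared Hellinger distance between the samples is $O(c_0^2)$. This gives the term $n^{-\beta/(2\beta+p)}$.

Next take two constant values of $\alpha$ at distance $c_0\varepsilon$. Their densities $\mathsf p,\mathsf p'$ are within $\varepsilon$ in total variation, so $(1-\varepsilon)\max(\mathsf p,\mathsf p')$ has mass at most one. Any density above this function is an $\varepsilon$-contamination of both. This argument, which follows Chen, Gao and Ren (2018), gives the term $\varepsilon$.

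*The third term.* We take $F_c$ equal to the uncontaminated law, and hide an oscillation of the Pickands function behind a random deformation of the first margin. The use of small connected components of a random design follows Shen et al. (2020). For small constants $c_0,c_1$, set

$$\sigma:=c_1n^{-\eta/(\eta+p)},\qquad R:=\lceil2^{p+2}\log n\rceil,\qquad\Omega:=R^3,\qquad\kappa:=c_0\sigma/\Omega^2.$$

*Step 1: two copulas.* Write $A(t)=\sqrt{w(t)}\,\psi(\log\frac t{1-t})$. Then $A''=w^{-3/2}(\psi''-\psi/4)$. With standard Gumbel margins, the distribution function is $e^{-V}$, where $V:=e^{-\bar y}\psi(s)$, $\bar y:=(y_1+y_2)/2$ and $s:=y_1-y_2$. The density is

$$e^{-V}\big\{e^{-2\bar y}(\psi^2/4-\psi'^2)+e^{-\bar y}(\psi''-\psi/4)\big\}.\tag{A.13}$$

Start from the logistic model $\psi_0(s):=\{2\cosh(s/2\sigma)\}^\sigma$, with exponent $V_0$ and density $\mathsf p_0$. Put $\varphi(s):=\psi_0(s)/\cosh^2(s/2\sigma)$. Then

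$$\psi_0^2/4-\psi_0'^2=\psi_0\varphi/4,\qquad\psi_0''-\psi_0/4=(1/\sigma-1)\varphi/4.\tag{A.14}$$

Define $\psi_\pm(s):=\psi_0(s)\pm\kappa\varphi(s)\cos(\Omega s/\sigma)$.

In the expressions for $\psi_+,\psi_+',\psi_+''$, replace the argument $\Omega s/\sigma$ of every sine and cosine by a free real variable $\phi$. Let $\mathsf p(y_1,y_2;\phi)$ be the resulting value of (A.13). The functions $\psi_+$ and $\psi_-$ correspond to $\phi=\Omega s/\sigma$ and $\phi=\Omega s/\sigma+\pi$.

For real $s$ and complex $|z|\le3\sigma$, the number $\cosh((s+z)/2\sigma)$ has positive real part and modulus of exact order $\cosh(s/2\sigma)$. Hence $\psi_0$ and $\varphi$ are analytic there, with $\psi_0(s+z)=\psi_0(s)\{1+O(\sigma)\}$, and $|\varphi(s+z)|$ is of exact order $\varphi(s)$. By Cauchy's estimate, for $|z|\le2\sigma$ and $j\le2$, the perturbation of the $j$th derivative is $O(c_0\sigma^{1-j}\varphi(s))$, uniformly in $\phi$.

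The two quantities in (A.14) thus change by factors $1+O(c_0)$. For small $c_0$, we get $\psi_\pm''>\psi_\pm/4$ and $|\psi_\pm'|<\psi_\pm/2$. Also, $e^{-|s|/2}\psi_\pm(s)\to1$ as $|s|\to\infty$. The associated functions $A_\pm$ are therefore convex, equal one at the endpoints, and are at least $\max(t,1-t)$. They are Pickands functions, and

$$A_+(1/2)-A_-(1/2)=\kappa\varphi(0)\ge\kappa.$$

At $(y_1+z,y_2;\phi)$, the exponent $V$ equals $V_0(y)\{1+O(\sigma)\}$. If $V_0(y)\le1/\sigma$ and $|z|\le2\sigma$, it follows that

$$|\mathsf p(y_1+z,y_2;\phi)|\le C\mathsf p_0(y),\qquad\text{and}\qquad\mathsf p(y_1+z,y_2;\phi)\ge\mathsf p_0(y)/C\ \text{ for real }z.\tag{A.15}$$

*Step 2: random margins.* Let $a:=(2p\sigma/M)^{1/\eta}$. Let $\chi_l(x,y)$, $l\in\mathbb Z^{p+1}$, be the tensor products of piecewise linear hat functions, with mesh $a$ in each coordinate of $x$ and mesh $4\sigma$ in $y$. They sum to one, and at most $2^{p+1}$ of them are nonzero at any point.

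Let the $\zeta_l$ be independent with density $\varpi(u):=c_R(1-u^2)_+^{R+1}$, where $c_R\le C\sqrt R$. Put

$$\vartheta:=\sigma\sum_l\zeta_l\chi_l,\qquad F_1(y|x):=\exp(-e^{-y-\vartheta(x,y)}),\qquad F_2(y|x):=\exp(-e^{-y}).$$

Then $|\vartheta|\le\sigma$, $|\partial_y\vartheta|\le1/2$ and

$$|\vartheta(x,y)-\vartheta(x',y)|\le2\sigma\min(1,p\|x-x'\|/a)\le M\|x-x'\|^\eta.$$

These are therefore continuous margins that satisfy $(\mathcal F)$. Let $\mathsf q_\pm$ be the density of the sample under $A_\pm$, averaged over $\zeta$.

Join two observations if some $\chi_l$ is nonzero at both points $(X_i,Y_i^{(1)})$. Given $\zeta$, these points have density at most one. An observation is thus joined to a given point with probability at most $16\sigma(4a)^p$, which is at most $e^{-2}/n$ for small $c_1$. By counting spanning trees, a component of size at least $k$ exists with probability at most

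$$\binom nkk^{k-2}(e^{-2}/n)^{k-1}\le ne^{2-k}.$$

Moreover, $V_0(Y^{(1)},Y^{(2)})\le2\xi_1+\xi_2$. Call a sample *good* if all components have size at most $2\log n$ and $V_0\le1/\sigma$ at all observations. Under either hypothesis, the sample is good with probability tending to one.

*Step 3: comparison on a component.* Fix a good sample off the grid hyperplanes. Distinct components involve disjoint sets of coefficients, so $\mathsf q_\pm$ factorizes over components. Consider a component $\mathcal K$, with factor $\mathsf q_\pm^{\mathcal K}$. It contains at most $R$ observations and involves at most $R$ coefficients. Put $\Pi:=\prod_{i\in\mathcal K}\mathsf p_0(y_i)$. By (A.15), $\mathsf q_-^{\mathcal K}\ge C^{-R}\Pi$.

Write the coefficients involved as $\zeta_l=\zeta_l'+u$, where $u$ is one of them. The hat functions sum to one. Hence $\vartheta(x_i,y_{i1})=\vartheta_i'+\sigma u$, where $\vartheta_i'$ does not depend on $u$. For the same reason, the Jacobians $\iota_i:=1+\partial_y\vartheta(x_i,y_{i1})$ do not depend on $u$. For fixed $\zeta'$, put $\phi_i:=\Omega(y_{i1}+\vartheta_i'-y_{i2})/\sigma$ and

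$$\Gamma(u,\phi):=\prod_l\varpi(\zeta_l'+u)\prod_{i\in\mathcal K}\iota_i\,\mathsf p(y_{i1}+\vartheta_i'+\sigma u,\ y_{i2};\ \phi_i+\phi).$$

With $\Xi(u,\phi):=\Gamma(u,\phi)-\Gamma(u,\phi+\pi)$, we have

$$\mathsf q_+^{\mathcal K}-\mathsf q_-^{\mathcal K}=\iint\Xi(u,\Omega u)\,du\,d\zeta'.$$

The function $\Gamma(\cdot,\phi)$ is of class $C^R$ on $\mathbb R$, and its support is a subinterval of $[-1,1]$. On that interval it agrees with an analytic function. Within complex distance $1/R$ of the interval, each factor $\varpi$ extends with modulus at most $c_R(1+1/R)^{2R+2}\le C\sqrt R$. By (A.15) and Cauchy's estimate,

$$|\partial_u^R\Xi|\le2\,R!\,R^R(C\sqrt R)^R\,\Pi\le(CR^{5/2})^R\,\Pi.$$

Since $\Xi(u,\phi+\pi)=-\Xi(u,\phi)$, translating $u$ gives

$$\int\Xi(u,\Omega u)\,du=2^{-R}\int\sum_{j=0}^R(-1)^j\binom Rj\,\Xi\Big(u+\frac{j\pi}\Omega,\Omega u\Big)du.$$

The sum is an $R$th difference in the first argument. It is at most $(\pi/\Omega)^R\sup|\partial_u^R\Xi|$ in modulus, and it vanishes outside an interval of length $3$. The range of $\zeta'$ has volume at most $4^R$. Consequently, for large $n$,

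$$\big|\mathsf q_+^{\mathcal K}/\mathsf q_-^{\mathcal K}-1\big|\le(C/\sqrt R)^R\le n^{-2}.$$

Multiplying over the components gives $\mathsf q_+\ge(1-1/n)\mathsf q_-$ on good samples. The total variation distance between the two mixtures therefore tends to zero. Their targets differ by at least $\kappa$, which is of exact order $n^{-\eta/(\eta+p)}/\log^6n$. $\square$
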